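# MAXIMUM FRACTIONAL MATCHINGS WITH FEWEST FRACTIONAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic optimum of the matching linear program is integer except on some disjoint odd cycles. Balas showed that the number of these cycles can be minimized in polynomial time. We determine how far this extends to their total length, that is, to the least number $\varphi$ of fractional components of a maximum fractional matching. For graphs with $n$ vertices we prove that (1) for every fixed $\varepsilon>0$, it is NP-hard to approximate $\varphi$ within a factor $n^{1-\varepsilon}$, even when all degrees are at most 3 and one odd cycle suffices; (2) in every graph, $\varphi$ can nevertheless be computed in time $2^{O(\sqrt n\log n)}$; (3) for every fixed rational $0<\theta\le\frac12$, it can be approximated both within a factor $n^{1-2\theta}$ and within an additive error $n^{1-\theta}$ in time $2^{O(n^\theta\log^3 n)}$; and (4) under the Exponential Time Hypothesis, neither guarantee in (3) is attainable in time $2^{o(n^\theta)}$. Under that hypothesis, the exponents in (2) and (3) are thus optimal up to logarithmic factors.

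## 1. Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $\delta(v)$ be the set of edges at the vertex $v$. Following Balas [1], we call the feasible solutions of

$$LEM(G)\qquad \max\Big\{\sum_{e\in E}x_e \;\Big|\; \sum_{e\in\delta(v)}x_e\le 1\ \ (v\in V),\ \ x\ge0\Big\}$$

*f-matchings*, and its optimal solutions *maximum f-matchings*. We write $\nu_f(G)$ for the optimal value and $\nu(G)$ for the size of a maximum matching. For $S\subseteq V$, $\langle S\rangle$ is the subgraph induced by $S$, and $N(S)$ is the set of vertices outside $S$ with a neighbor in $S$.

A basic f-matching $x$ takes only the values $0,\frac12,1$, and its edges of value $\frac12$ form a set $\mathcal C(x)$ of disjoint odd cycles (Balinski [2]). A maximum matching *separates* an odd cycle if none of its edges joins the cycle to a vertex outside it, and the cycle is then *separable*. Let $\sigma(G)$ be the largest number of disjoint odd cycles separated by one maximum matching. Balas [1] proved that

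$$\nu_f(G)-\nu(G)=\tfrac12\sigma(G), \tag{1}$$

and that $\sigma(G)$ is the least size of $\mathcal C(x)$ over basic maximum f-matchings. He also showed that from any basic maximum f-matching $\hat x$ one can obtain, in polynomial time, another one $\bar x$ with

$$\mathcal C(\bar x)\subseteq\mathcal C(\hat x),\qquad |\mathcal C(\bar x)|=\sigma(G). \tag{2}$$

Optima with fewest cycles were also studied by Uhry [15]. Koh and Sanità [9] extended Balas's algorithm to weighted graphs.

An optimum with fewest cycles can still be far from integer. In a complete graph of odd order, putting $\frac12$ on a Hamiltonian cycle minimizes the number of cycles, although a triangle would do. Let $\varphi(G)$ be the least number of fractional components of a maximum f-matching. We ask how closely, and how fast, this number can be approached.

It is not enough to look for short odd cycles. Take a triangle $abc$, and add paths of length $2p$ from $a$ to $b$ and from $b$ to $c$. The triangle is not separable, and $\varphi=2p+1$.

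Among basic optima, those with fewest fractional components are those with most edges of value 1. This class goes back to Mühlbacher, Steinparz and Tinhofer [12]. Pulleyblank [14] related it to the Gallai–Edmonds decomposition, and Choi, Kim and O [4] used it to bound $\nu_f/\nu$. For the linear program dual to $LEM(G)$, an optimum with fewest fractional components can be found in polynomial time (Picard and Queyranne [13]). For $LEM(G)$ itself we know of no earlier inapproximability bound and no earlier subexponential exact algorithm.

Enumeration of small solutions, the general method described by Bonnet, Lampis and Paschos [3], approximates $\varphi$ within a factor $\rho$ in time exponential in about $n/\rho$. We show that the right exponent is about $\sqrt{n/\rho}$, for $\rho=n^\alpha$ and every fixed rational $0\le\alpha<1$. The upper bound is unconditional. The lower bound assumes the Exponential Time Hypothesis (ETH), in the following form due to Impagliazzo, Paturi and Zane [8]: for some $\eta>0$, no algorithm decides 3-SAT with $m$ clauses in time $O(2^{\eta m})$.

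## 2. Shortest Separable Odd Cycles

A graph $K$ is *factor-critical* if $K-v$ has a perfect matching for every vertex $v$. In such a graph, an odd cycle $C$ is separable if and only if $K-V(C)$ has a perfect matching.

If $K$ has at least three vertices, such a cycle is easy to find. For an edge $uv$, the union of perfect matchings of $K-u$ and $K-v$ contains an even alternating path from $u$ to $v$, and $uv$ closes it to a separable odd cycle. We denote by $\lambda(K)$ the length of a shortest separable odd cycle of $K$.

We will use the Gallai–Edmonds theorem [11, Section 3.2]. Let $D$ be the set of vertices of $G$ exposed by some maximum matching, and let $B=N(D)$. These sets can be found in polynomial time, and the components of $\langle D\rangle$ are factor-critical. A matching is maximum if and only if it consists of a perfect matching of $G-D-B$, a matching of $B$ into distinct components of $\langle D\rangle$, and a matching inside each component that covers all but one of its vertices.

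Let $\mathcal K$ be the set of components of $\langle D\rangle$ with at least three vertices. Call $\mathcal U\subseteq\mathcal K$ *free* if $B$ can be matched into distinct components not in $\mathcal U$. The following reduction is along the lines of Pulleyblank [14]. We prove it in the form that we need.

**Lemma 1.** *We have*

$$\varphi(G)=\min\Big\{\sum_{K\in\mathcal U}\lambda(K)\;\Big|\;\mathcal U\text{ free},\ |\mathcal U|=\sigma(G)\Big\}. \tag{3}$$

*Given a separable odd cycle $C_K$ of each $K\in\mathcal K$, one can find in polynomial time a maximum f-matching whose number of fractional components is the minimum in (3), with $|C_K|$ in place of $\lambda(K)$.*

*Proof.* Let $\mathcal U$ be free. Match $B$ into components not in $\mathcal U$, and extend this to a maximum matching. In each $K\in\mathcal U$, replace the matching by the value $\frac12$ on $C_K$ and a perfect matching of $K-V(C_K)$. This gives an f-matching of value $\nu(G)+\frac12|\mathcal U|$. By (1), $|\mathcal U|\le\sigma(G)$, and the f-matching is maximum when equality holds.

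Conversely, let $x$ attain $\varphi(G)$. The optima that agree with $x$ in its integer components form a face, and any vertex $\hat x$ of this face also attains $\varphi(G)$. By (2), $|\mathcal C(\hat x)|=\sigma(G)$. Round the edges of each cycle alternately to 0 and 1, leaving any one of its vertices exposed. By (1), the result is a maximum matching $M$.

Hence each $C\in\mathcal C(\hat x)$ lies in $\langle D\rangle$, and so in some $K\in\mathcal K$. The exposed vertex of $C$ is the only vertex of $K$ that $M$ does not match inside $K$. Therefore $K$ contains no other cycle of $\mathcal C(\hat x)$, no vertex of $B$ is matched into $K$, and $K-V(C)$ has a perfect matching. This proves (3).

To find the best $\mathcal U$, match $B$ into distinct components at least cost, where $K\in\mathcal K$ costs $n+1-|C_K|$ and a single vertex costs 0. The set $\mathcal U$ of unused members of $\mathcal K$ maximizes $(n+1)|\mathcal U|-\sum_{K\in\mathcal U}|C_K|$. Since the sum is at most $n$, $\mathcal U$ has size $\sigma(G)$ and, subject to this, the least sum. ‖

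In particular, a factor-critical graph on at least three vertices has $\sigma=1$ and $\varphi=\lambda$. Our lower bound already holds for these graphs.

**Theorem 1.** *Fix a rational $\theta$ with $0<\theta\le\frac12$. It is NP-hard to find a maximum f-matching with at most*

$$n^{1-2\theta}\varphi(G)+n^{1-\theta} \tag{4}$$

*fractional components. Under ETH, this cannot be done in time $2^{o(n^\theta)}$. Both statements hold for factor-critical graphs of maximum degree 3 that become bipartite when one vertex is deleted.*

*Proof.* Take a formula with $m$ clauses, each consisting of three occurrences of literals, repetitions allowed. Let it have $t\ge2$ variables, all of which occur, so that $t\le3m$. Let $L\geq 3$ be an odd integer, to be chosen later. We represent the variables by a chain of pairs of paths, as in Even, Itai and Shamir [6].

For the $i$-th variable take vertices $a_i,b_i$, and for each occurrence $o$ take vertices $p_o,q_o$. For each of the two literals of the $i$-th variable, with occurrences $o_1,\dots,o_s$, form the *literal path*

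$$a_i,\ p_{o_1},\ q_{o_1},\ \dots,\ p_{o_s},\ q_{o_s},\ b_i .$$

If $s=0$, this is a single edge. Add the edges $b_ia_{i+1}$ for $i<t$, and the edge $b_ta_1$. For each clause $c$ take vertices $y_c,z_c$. For each occurrence $o$ in $c$, join $y_c$ to $p_o$, and $z_c$ to $q_o$, by new paths of length $L$, called *long paths*.

The resulting graph $H$ is connected and bipartite, with the vertices $a_i,q_o,y_c$ in one class and $b_i,p_o,z_c$ in the other. All these vertices have degree 3, and the others have degree 2. Let $G$ arise from $H$ by subdividing $b_ta_1$ with a vertex $w_0$. Then $G-w_0$ is bipartite, and $G$ has $n=6mL+2t+2m+1$ vertices, so

$$mL\le n\le15mL. \tag{5}$$

We first check that $G$ is factor-critical. Give the edges of each long path the values $\frac13,\frac23,\dots,\frac13$, and all other edges of $H$ the value $\frac13$. These values are positive and sum to 1 at every vertex. Hence the two classes have equal size and, since $H$ is connected, $|N(X)|>|X|$ for every nonempty proper subset $X$ of a class. By Hall's theorem, $H-w-w'$ has a perfect matching whenever $w,w'$ lie in opposite classes.

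If $w$ is in the class of $a_1$, a perfect matching of $H-w-b_t$ together with $w_0b_t$ is a perfect matching of $G-w$. The other class is symmetric. For $G-w_0$, take an edge $a_1w$ of $H$ with $w\ne b_t$, together with a perfect matching of $H-a_1-w$. Thus $G$ is factor-critical, and $\varphi(G)=\lambda(G)$.

*If the formula is satisfiable, then $\lambda(G)\le13m$.* Fix a satisfying assignment. Let $C$ be the cycle through $w_0$ and the paths of all false literals. It is odd and has at most $2t+6m+1\le13m$ vertices. In each clause choose a true occurrence, and match its two long paths perfectly, ends included. On every other long path, match the $L-1$ inner vertices among themselves. For every remaining true occurrence $o$, use the edge $p_oq_o$. This is a perfect matching of $G-V(C)$.

*If $\lambda(G)\le L$, then the formula is satisfiable.* Let $C$ be a separable odd cycle of length at most $L$. It uses no edge of a long path, since it would then contain the whole path. Being odd, it passes through $w_0$, and so it traverses exactly one literal path of each variable. Declare these literals false. In a perfect matching of $G-V(C)$, each $y_c$ is covered by the first edge of a long path. As $L$ is odd, the last edge of that path is in the matching too. Its end $p_o$ is therefore not on $C$, and $o$ is a true occurrence in $c$.

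Now let $L$ be the least odd integer with $mL\ge(30m)^{1/\theta}$. The construction takes polynomial time. By (5), $n^\theta\ge30m$ and $n^\theta=O(m)$. For a satisfiable formula, (4) is at most

$$\frac{13mn}{900m^2}+\frac n{30m}=\frac{43n}{900m}<L .$$

For an unsatisfiable formula, every maximum f-matching has more than $L$ fractional components. An algorithm achieving (4) therefore decides 3-SAT. If it runs in time $2^{o(n^\theta)}$, it does so in time $2^{o(m)}$. ‖

Taking $\theta$ small, and then $\theta=\frac12$, we obtain

**Corollary 1.1.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate $\varphi(G)$ within a factor $n^{1-\varepsilon}$, or within an additive error $n^{1-\varepsilon}$. Under ETH, $\varphi(G)$ cannot be computed in time $2^{o(\sqrt n)}$.*

The long paths take up almost all of $G$, and one might expect a more economical construction to give a larger exponent. The next two sections show that at most a logarithmic factor, raised to a fixed power, can be gained.

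## 3. Closed Alternating Trees

In this section $G$ is factor-critical, $n\ge3$, and $r$ is a vertex of $G$.

An *alternating tree* is a subtree $T$ of $G$, rooted at $r$, in which every vertex of odd depth has exactly one child. We write $I(T)$ and $J(T)$ for its sets of vertices of even and of odd depth, $d_T(v)$ for the depth of $v$, and $h(T)$ for the greatest depth. Thus $|I(T)|=|J(T)|+1$.

We call $T$ *terminal* if $G-V(T)$ has a perfect matching and $I(T)$ is not independent. The next lemma is the blossom argument of Edmonds [5].

**Lemma 2.** *If $T$ is terminal and $u,v\in I(T)$ are adjacent, then the cycle in $T+uv$ is a separable odd cycle of length at most $d_T(u)+d_T(v)+1$.*

*Proof.* The parity and the length are clear. The last common ancestor $b$ of $u$ and $v$ has even depth. Match each vertex of $J(T)$ to its child, and add a perfect matching of $G-V(T)$. Then exchange matched and unmatched edges on the path from $r$ to $b$. Now only $b$ is exposed, and the other vertices of the cycle are matched along the cycle. ‖

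For $Z\subseteq V\setminus V(T)$, call the pair $(T,Z)$ *valid* if both $\langle Z\rangle$ and $G-V(T)-Z$ have perfect matchings. We say that $T$ is *closed by* $Z$ if, in addition, $I(T)$ is independent and

$$N(I(T))\subseteq J(T)\cup Z .$$

However large a closed tree may be, its vertex sets are determined by $Z$.

**Lemma 3.** *If $T_1$ and $T_2$ are closed by the same set $Z$, then $I(T_1)=I(T_2)$ and $J(T_1)=J(T_2)$.*

*Proof.* Let $M$ be a perfect matching of $G-Z-r$ that matches each vertex of $J(T_2)$ to its child in $T_2$. Since $T_1$ is closed, $M$ matches $I(T_1)-r$ into $J(T_1)$, and by counting, onto it.

Descend any path of $T_2$ from $r$. If a vertex of even depth is in $I(T_1)$, then the next vertex is in $J(T_1)$. The one after that is its $M$-mate, and so is in $I(T_1)$. Thus $I(T_2)\subseteq I(T_1)$ and $J(T_2)\subseteq J(T_1)$. The reverse inclusions follow by symmetry. ‖

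By *growing* a valid pair $(T,Z)$ we mean the following operation. Choose any perfect matching $M$ of $G-V(T)-Z$, and proceed in rounds. Let $I,J$ be the two vertex sets of the current tree, and put $F=N(I)\setminus(J\cup Z)$. Stop if $I$ is not independent or $F$ is empty. Otherwise perform one of these rounds:

(a) If some edge $ww'\in M$ has both ends in $F$, choose one such edge. Attach $w$ to a neighbor in $I$, and attach $w'$ to $w$.

(b) If there is no such edge, attach every $w\in F$ to a neighbor in $I$, and attach its $M$-mate to $w$.

The pair remains valid, so the final tree is either terminal or closed by $Z$. A round of type (a) gives a terminal tree, because $w'$ has a neighbor in $I$. Each round increases the greatest depth by at most 2 and leaves the old depths unchanged.

**Lemma 4.** *Let $(T,Z)$ be valid. Suppose that $Y\supseteq I(T)$ is independent, $W\supseteq J(T)$, the sets $Y,W,Z$ are pairwise disjoint, $|W|=|Y|-1$, and $N(Y)\subseteq W\cup Z$. Then, for any choice of $M$, every tree met in growing $(T,Z)$ has $I\subseteq Y$ and $J\subseteq W$. All rounds are of type (b), and the final tree is closed by $Z$.*

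*Proof.* The matching $M$ matches $Y\setminus I(T)$ into $W\setminus J(T)$, and by counting, onto it. As long as $I\subseteq Y$, we have $F\subseteq W\setminus J(T)$, so the mates of the vertices of $F$ lie in $Y$. The lemma follows by induction on the rounds. ‖

A *signature* of $T$ is a tuple

$$\big(I(T),\ J(T),\ h(T),\ u,\ v,\ d_T(u),\ d_T(v)\big),$$

where $u,v\in I(T)$ need not be distinct. Both of our upper bounds come from the following procedure, in which $k$ is a positive integer.

**Procedure SEARCH($k$).** Record any one separable odd cycle. Then, for each root $r$, start a list with the one-vertex tree, and scan every tree that enters the list once.

To scan $T$, consider every valid pair $(T',Z)$ such that $T'\supseteq T$ has at most $k$ more edges than $T$, and $|Z|\le k$. Grow this pair.

- If the final tree is terminal, record all the cycles that Lemma 2 gives for it.
- Otherwise append it to the list, provided it has a signature that no listed tree has.

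At the end, return the shortest cycle recorded.

By construction, the procedure has the following property.

(∗) *If a growth performed by the procedure ends in a closed tree, then each signature of that tree is a signature of some listed tree.*

**Lemma 5.** *SEARCH($k$) takes time $n^{O(k)}$.*

*Proof.* Fix $r$. Every listed tree after the first is closed by a set of at most $k$ vertices. By Lemma 3, these trees have at most $(n+1)^k$ distinct pairs $(I,J)$, and hence at most $(n+1)^kn^5$ signatures. Each appended tree brings a new signature. A scan considers $n^{O(k)}$ pairs, and each is tested and grown in polynomial time [5]. ‖

## 4. Generating Maximum f-Matchings with Few Fractional Components

We first analyze SEARCH on a factor-critical graph $G$ with $n\ge3$. Lemma 1 will carry the results over to all graphs.

Write $\lambda=\lambda(G)=2p+1$. Fix a shortest separable odd cycle $c_0,c_1,\dots,c_{2p},c_{2p+1}=c_0$, and consider the root $r=c_0$. Let $M^*$ be a perfect matching of $G-r$ containing $c_1c_2,\dots,c_{2p-1}c_{2p}$. Put

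$$u_i=c_{2i},\qquad v_i=c_{2p+1-2i}\qquad(0\le i\le p).$$

For $i\ge1$, the $M^*$-mate of $u_i$ is adjacent to $u_{i-1}$, and the $M^*$-mate of $v_i$ is adjacent to $v_{i-1}$. Also $u_i$ is adjacent to $v_{p-i}$. Hence

$$\{u_0,\dots,u_j,v_0,\dots,v_j\}\text{ is independent only if }2j<p. \tag{6}$$

For an independent set $Y$ containing $r$, let $W(Y)$ be the set of $M^*$-mates of $Y-r$. Put

$$S(Y)=N(Y)\setminus W(Y),\qquad s(Y)=|S(Y)|=|N(Y)|-|Y|+1 .$$

Let $Z(Y)$ consist of the vertices of $S(Y)$ and their $M^*$-mates. The sets $Y,W(Y),Z(Y)$ are pairwise disjoint, and $|Z(Y)|\le2s(Y)$.

Call an alternating tree $T$ *faithful* if $J(T)$ is the set of $M^*$-mates of $I(T)-r$. This depends only on the two vertex sets, and the edges of $T$ need not come from $M^*$. If $T$ is faithful, then $M^*$ matches $V(T)-r$ with itself, so $(T,\emptyset)$ is valid. Since $M^*$ also matches $Z(Y)$ with itself, we have

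**Remark 1.** *Let $T$ be faithful and let $Y\supseteq I(T)$ be independent. Then $(T,Z(Y))$ is valid, and Lemma 4 applies with $W=W(Y)$. If $Y=I(T)$, then $T$ is closed by $Z(Y)$.*

The exact algorithm balances the number of breadth-first layers against their size, a device familiar from the $\sqrt n$ phase bound of Hopcroft and Karp [7]. Here the layers belong to the unknown matching $M^*$, and Lemma 3 lets the procedure recover what lies behind a small layer.

**Theorem 2.** *Let $G$ be factor-critical, with $n\ge3$. If $k\ge\lambda(G)$ or $k\ge6\sqrt n$, then SEARCH($k$) returns a shortest separable odd cycle.*

*Proof.* If $k\ge\lambda$, the path $c_0,\dots,c_{2p}$ is a terminal tree that is considered in the first scan for the root $r$. So assume $k\ge6\sqrt n$.

Grow the one-vertex tree with $Z=\emptyset$ and $M=M^*$, and let $T_j$ be the tree after $j$ rounds. All these trees are faithful. By induction on $j$, if $T_j$ is not terminal, then $u_i,v_i\in I(T_j)$ for all $i\le j$, and so $2j<p$ by (6). Indeed, round $j$ is then of type (b). The mates of $u_j$ and $v_j$ lie in $N(I(T_{j-1}))$, and hence in $J(T_j)$.

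If some $T_j$ were closed by $\emptyset$, the same argument would put every $u_i$ in $I(T_j)$. This is impossible, since $u_p$ is adjacent to $r$. So the growth ends in a terminal tree $T^*=T_{q+1}$, where $2q<p$.

We claim that there are adjacent vertices $u,v\in I(T^*)$ with

$$d_{T^*}(u)+d_{T^*}(v)\le2p. \tag{7}$$

If the last round is of type (a), take $w'$ and one of its neighbors in $I(T_q)$. Their depths sum to at most $4q+2\le2p$.

Suppose the last round is of type (b). If $p=2q+1$, the ends of the edge $c_{2q+1}c_{2q+2}\in M^*$ are adjacent to $u_q$ and $v_q$ respectively. Neither end is in $I(T_q)$, which is independent, and so neither is in $J(T_q)$. The round would then be of type (a). Hence $p\ge2q+2$, and any two depths in $T^*$ sum to at most $4q+4\le2p$. This proves (7).

Let $P$ be the union of the paths in $T^*$ from $r$ to $u$ and to $v$. Let $u^j$ and $v^j$ be the last vertices of these paths that lie in $T_j$. Both have even depth. Each round adds at most four edges of $P$.

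For $j\le q$ put $Y_j=I(T_j)$. *Mark* the indices $0$ and $q+1$, and every $j\le q$ with $s(Y_j)\le k/2$. If $j<q$ is unmarked, then round $j+1$ is of type (b) and adds $2s(Y_j)>k$ vertices. So at most $n/k+1$ indices are unmarked. Consecutive marked indices $i<j$ therefore satisfy

$$4(j-i)\le 4n/k+8\le k. \tag{8}$$

We now show by induction that, for each marked $i\le q$, the list contains a tree $R$ such that $I(R)=I(T_i)$, $J(R)=J(T_i)$, and $u^i,v^i$ have the same depths in $R$ as in $T^*$. This is clear for $i=0$.

Given $R$, let $j$ be the next marked index. Obtain $R'$ from $R$ by adding the edges of $P$ that are in $T_j$ but not in $T_i$. By (8), there are at most $k$ of them. They hang from $u^i$ and $v^i$, and they add to $R$ whole edges of $M^*$. Thus $R'$ is a faithful alternating tree with $I(R')\subseteq I(T_j)$, in which $u^j,v^j$ have the same depths as in $T^*$.

If $j\le q$, then $|Z(Y_j)|\le k$. By Remark 1, the scan of $R$ grows $(R',Z(Y_j))$, and by Lemma 4 the final tree is closed by $Z(Y_j)$. So is $T_j$. By Lemma 3, the two trees have the same sets $I$ and $J$. Property (∗), applied to the signature with $u^j,v^j$, completes the induction step.

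If $j=q+1$, then $R'$ is terminal and contains $u$ and $v$. When the scan of $R$ considers $(R',\emptyset)$, it records a cycle of length at most $2p+1$, by (7) and Lemma 2. ‖

Lemmas 1 and 5 now give

**Corollary 2.1.** *In any graph, a maximum f-matching with $\varphi(G)$ fractional components can be found in time $2^{O(\sqrt n\log n)}$.*

For smaller $k$, the procedure can no longer enumerate the part of $P$ between two marked indices. It must rely on an arbitrary matching $M$, and a region that $M^*$ crosses in few rounds may take many rounds with $M$.

We therefore choose regions that are exhausted quickly by *every* choice of $M$. They are found by trading the boundary of a set against the logarithm of its size, in the spirit of the region growing of Leighton and Rao [10].

**Lemma 6.** *Let $\beta=18(\ln n)^2/k$, and let $T'$ be faithful. There is a set $Z$, with $|Z|\le k$ and $(T',Z)$ valid, such that the following holds for any choice of $M$. If growing $(T',Z)$ ends in $T''$, and $g=|J(T'')|-|J(T')|$, then either*

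*(i) $T''$ is terminal and there are at most $1+\beta g$ rounds, or*

*(ii) $T''$ is faithful and closed by $Z$, and there are at most $\beta g$ rounds.*

*Proof.* Put $I=I(T')$. If $I$ is not independent, then (i) holds with $Z=\emptyset$. So assume that $I$ is independent. Note that an alternating tree with independent even set $X$ and odd set $J$ has

$$|N(X)\setminus J|=s(X), \tag{9}$$

whether or not it is faithful. We distinguish three cases.

*Case 1.* $s(I)\le k/2$. Then $T'$ is closed by $Z(I)$, and (ii) holds with no rounds.

*Case 2.* Every independent $Y\supseteq I$ has $s(Y)>k/6$. Take $Z=\emptyset$. By (9), $|F|>k/6$ as long as the tree is not terminal. So $T''$ is terminal, and every round, except possibly the last, adds more than $k/6$ vertices of odd depth. There are at most $1+6g/k$ rounds, and (i) holds.

*Case 3.* $s(I)>k/2$, and some independent $Y_0\supseteq I$ has $s(Y_0)\le k/6$. Put $\gamma=k/(6\ln n)$. Among the independent sets $Y\supseteq I$, choose one that minimizes

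$$s(Y)+\gamma\ln\big(1+|Y\setminus I|\big). \tag{10}$$

Comparison with $Y_0$ gives $s(Y)\le k/3$. Let $y=|Y\setminus I|$. Since $N(I)\subseteq N(Y)$, we have

$$y\ge s(I)-s(Y)>k/6. \tag{11}$$

Take $Z=Z(Y)$. By Remark 1 and Lemma 4, the growth stays inside $Y\cup W(Y)$, and all its rounds are of type (b).

Suppose that the current even set is $X$, and that $z=|Y\setminus X|>0$. We have $N(X)\cap Z\subseteq N(Y)\cap Z=S(Y)$. So (9) and the minimality of (10) give

$$|F|\;\ge\; s(X)-s(Y)\;\ge\;\gamma\ln\frac{1+y}{1+y-z}\;\ge\;\frac{\gamma z}{1+y}\;>\;0 .$$

The growth therefore continues until the even set is $Y$. The odd set is then $W(Y)$, by counting. Thus $T''$ is faithful and closed by $Z$, and $g=y$.

Each round multiplies $z$ by at most $e^{-\gamma/(1+g)}$. Initially $z=g\le n$, and before the last round $z\ge1$. By (11), and since $g\ge1$, the number of rounds is at most

$$1+\frac{(1+g)\ln n}{\gamma}\;\le\;\frac{6g}{k}+\frac{12g(\ln n)^2}{k}\;\le\;\beta g .$$

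Hence (ii) holds. ‖

The procedure never has to minimize (10), since it tries every set $Z$ of at most $k$ vertices.

**Theorem 3.** *Let $G$ be factor-critical, with $n\ge3$, and let $k\ge4$. Then SEARCH($k$) returns a separable odd cycle of length at most $\lambda(G)+42\,n(\ln n)^2/k$.*

*Proof.* By Theorem 2 we may assume $k<n$. Call an index $j$, $0\le j\le p$, *attained* if the list contains a faithful tree $T$ with

$$u_0,\dots,u_j,v_0,\dots,v_j\in I(T),\qquad h(T)\le2j+2\beta|J(T)|. \tag{12}$$

The index 0 is attained. Let $j$ be the largest attained index, and let $T$ satisfy (12). The even set of a listed tree is independent, so $2j<p$ by (6).

We extend $T$ by one step in each direction around the cycle. Suppose that $u_{j+1}\notin I(T)$. Its $M^*$-mate $w$ is adjacent to $u_j$, so $w\notin I(T)$. As $T$ is faithful, both $w$ and $u_{j+1}$ lie outside $T$, and we add the path $u_j,w,u_{j+1}$. If the even set is still independent, we treat $v_{j+1}$ in the same way.

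The result is a faithful tree $T'$ with at most four new edges and $h(T')\le h(T)+2$. Either $T'$ is terminal, or $u_{j+1},v_{j+1}\in I(T')$. The scan of $T$ grows $(T',Z)$ for the set $Z$ of Lemma 6. Let $T''$ be the final tree.

If (ii) held, then $T'$ would not be terminal, and $T''$ would be faithful and satisfy (12) with $j+1$ in place of $j$. By (∗), some listed tree has the same $I$, $J$ and $h$ as $T''$. Then $j+1$ would be attained, a contradiction.

So (i) holds. Since $|J(T'')|\le n/2$, we get $h(T'')\le2j+4+\beta n$. By Lemma 2, the procedure records a cycle of length at most

$$4j+9+2\beta n\;\le\;\lambda+6+36\,n(\ln n)^2/k .$$

Finally, $6\le6n(\ln n)^2/k$, because $k<n$. ‖

**Corollary 3.1.** *For any graph $G$ and any integer $k\ge4$, one can find in time $n^{O(k)}$ a maximum f-matching whose number of fractional components is at most*

$$\min\Big\{\varphi(G)+\frac{42\,n(\ln n)^2}{k},\ \ \Big(1+\frac{42\,n(\ln n)^2}{k^2}\Big)\varphi(G)\Big\}.$$

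*Proof.* Run SEARCH($k$) on every $K\in\mathcal K$, and let $C_K$ be the cycle returned. By Theorem 3, $|C_K|-\lambda(K)\le42|V(K)|(\ln n)^2/k$. By Theorem 2, this difference is zero unless $\lambda(K)>k$. So it is also at most $42n(\ln n)^2\lambda(K)/k^2$. Sum each bound over a family attaining (3), and apply Lemma 1. ‖

In particular, for every fixed $\varepsilon>0$, an additive error $\varepsilon n$ is attainable in time $n^{O(\log^2 n)}$. By Corollary 1.1, an additive error $n^{1-\varepsilon}$ is NP-hard to attain.

**Corollary 3.2.** *Fix a rational $\theta$ with $0<\theta\le\frac12$. In any graph, a maximum f-matching with at most*

$$\min\{\varphi(G)+n^{1-\theta},\ n^{1-2\theta}\varphi(G)\}$$

*fractional components can be found in time $2^{O(n^\theta\log^3n)}$. Under ETH, neither of the two bounds can be guaranteed in time $2^{o(n^\theta)}$.*

*Proof.* For $\theta=\frac12$, use Corollary 2.1. For $\theta<\frac12$, use Corollary 3.1 with $k=\lceil42n^\theta(\ln n)^2\rceil$. The additive error is at most $n^{1-\theta}$. The ratio is at most $1+n^{1-2\theta}/(42(\ln n)^2)$, which is at most $n^{1-2\theta}$ for large $n$. Graphs of bounded size are solved exactly. The lower bound follows from Theorem 1, since each of the two bounds is at most (4). ‖

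The algorithms also apply when $LEM(G)$ is given a weighted objective, as in [9]. Fix an optimal dual solution. Let $E'$ be the set of its tight edges, and $U$ the set of vertices on which it is positive. The primal optima are the f-matchings supported on $E'$ that saturate $U$. As in Lemma 1, a basic one has fewest fractional components.

Add to $(V,E')$ a clique of $n$ or $n+1$ new vertices, each joined to all of $V\setminus U$. For one of these two sizes, that basic optimum extends, by edges of value 1, to an f-matching saturating every vertex. Conversely, any f-matching saturating every vertex of either graph restricts to a weighted optimum. Hence Corollaries 2.1 and 3.1 hold for weighted optima, with $2n+1$ in place of $n$.

The logarithmic factors remain undetermined. In particular, we do not know whether $\varphi(G)$ can be computed in time $2^{O(\sqrt n)}$.
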